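\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Square-Root Limit to Diversification in Sparse Portfolio Selection via the Fraction Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the fraction penalty $\lambda\sum_i a|x_i|/(1+a|x_i|)$ can be tuned through $\lambda$ to give a nearly optimal portfolio of any prescribed number $k$ out of $n$ assets. In factor markets with dispersed specific variances and diversifiable factor risk, it cannot once $k$ exceeds the order $\sqrt{an}$. Firstly, we prove for all $\lambda$, with or without short-selling, that a local minimizer either holds a fixed share of the market or has variance at least of order $1/\sqrt{an}$, up to explicit error terms. Secondly, for random factor markets we find the exact limit of the variance--cardinality frontier traced by the global minimizers. The ratio to the best $k$-asset variance is an explicit function of $\nu=k/\sqrt{pan}$, where $p$ is the density of the specific variances at their lower end. It tends to $1$ as $\nu\to0$, equals $4/3$ at $\nu=\sqrt3$, and is linear afterwards, because further assets no longer reduce the risk. Consequently the critical order of $a$ is $k^2/n$, far below the order $k$ at which the penalty begins to resemble the $\ell_0$-norm.

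\medskip\noindent
\textbf{Keywords:} Sparse portfolio selection; Fraction function; Factor model; Cardinality constraint; Half-space depth; Phase transition

\noindent\textbf{MSC:} 90C26, 90C31, 91G10
\end{abstract}

\section{Introduction}

Limiting the number of assets in the mean-variance model \cite{mark} leads to an NP-hard problem \cite{bien}, so the limit is often replaced by a penalty. The $\ell_1$-norm \cite{bro} is constant on long-only portfolios. Cui, Peng, Zhang, Li and Wen \cite{cui} therefore use the fraction function, also known as the transformed $\ell_1$ penalty \cite{lv,zx}. They set its shape parameter to $a=1$ in their experiments and adjust $\lambda$ to the desired number of assets. Their rule for $\lambda$ presupposes an optimal solution of that size. This raises a question: \emph{for which sizes does such a solution exist, and how much riskier is it than the best portfolio of the same size?}

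Earlier results on non-convex penalties do not answer this. Second-order conditions bound the nonzero entries from below \cite{cxy,cui}. For the $\ell_p$ quasi-norm, Chen et al.\ \cite{chen} use them to bound the number of assets in terms of $\lambda$, and report computations in which any desired sparsity is reached at little cost in variance. Such bounds become void as $\lambda\to0$. Di Lorenzo et al.\ \cite{lor} give a concave reformulation of the minimum-cardinality problem. Li, Rangapuram and Slawski \cite{li} study the penalty $-\|x\|_2^2$ on the simplex, which is the rescaled limit of the fraction penalty as $a\to0$.

More is known about the support in convex models. By the replica method, Kondor, Papp and Caccioli \cite{kon} find that the $\ell_1$-norm removes at most half of a set of independent assets. In a one-factor market, the unpenalized long-only portfolio holds the assets whose loadings lie below a threshold \cite{cla,ks}. Gunther, Kercheval and Sowunmi \cite{gks} extend the threshold to a hyperplane for several factors.

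We combine the hyperplane picture of \cite{cla,gks} with the second-order argument of \cite{cxy,chen}. The key fact is that the concavity of the fraction function can overrule the hyperplane for only about $\sqrt{an}$ assets, whatever the value of $\lambda$. This gives a lower bound on the risk of every sparse local minimizer. We then show that the bound has the right order and, for global minimizers, compute the exact loss. To our knowledge, neither the barrier nor a limiting frontier of this kind has been obtained before for a continuous non-convex portfolio penalty.

Section 2 fixes the models. Section 3 proves the barrier for local minimizers (Theorem \ref{th1}), including a version for sample data. Section 4 computes the frontier (Theorem \ref{th2}). Section 5 turns it into a rule for choosing $a$, and Section 6 concludes.

\section{Sparse portfolio selection models}

\subsection{The fraction models}

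Let $\mu\in\mathbb R^n$ be the mean and $Q$ the covariance matrix of the returns, $\beta$ the target return, and $e$ the vector of ones. Put $A=(\mu,e)^\top$, $b=(\beta,1)^\top$ and
\[
P_a(x)=\sum_{i=1}^n\rho_a(x_i),\qquad
\rho_a(t)=\frac{a|t|}{1+a|t|}=a|t|-\frac{a^2t^2}{1+a|t|}.
\]
For $a,\lambda,\eta>0$, the problems of \cite{cui} are
\begin{align*}
(FP_{a,\lambda})\quad&\min\ x^\top Qx+\lambda P_a(x)\quad\text{s.t. } Ax=b,\\
(FP_{a,\lambda,\eta})\quad&\min\ x^\top Qx+(\mu^\top x-\beta)^2+\lambda P_a(x)+\eta\|Ax-b\|_2^2,
\end{align*}
together with $(FP^{\ge}_{a,\lambda})$ and $(FP^{\ge}_{a,\lambda,\eta})$, which add the constraint $x\ge0$. In \cite{cui} the risk is written as $\frac1T\|Rx-\beta e_T\|_2^2$ for a $T\times n$ matrix $R$ of returns. This equals $x^\top Qx+(\mu^\top x-\beta)^2$ when $\mu$ and $Q$ are the sample moments. Throughout,
\[
\tau=\lambda a^2 .
\]

For either $(FP_{a,\lambda})$ or $(FP^\ge_{a,\lambda})$, with $a$ given, we compare
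\begin{align*}
V_k&=\inf\{x^\top Qx:\ x\text{ feasible},\ \|x\|_0\le k\},\\
W_k&=\inf\{x^\top Qx:\ x\text{ a global minimizer for some }\lambda>0,\ \|x\|_0\le k\}.
\end{align*}
Thus $V_k$ is the cardinality-constrained optimum, and $W_k$ is the best that the fraction model achieves with exact optimization and perfect tuning.

\subsection{The factor market}

\begin{assumption}\label{A}
The covariance matrix is $Q=D+FF^\top+E$. Here $D=\operatorname{Diag}(d_i)$ with $1\le d_i\le\bar d$, the matrix $F\in\mathbb R^{n\times m}$ has rows $f_i^\top$, and $E$ is symmetric. For some $K\ge1$ and $0<\xi\le\frac12$, we have $\|E\|_2\le\xi$, and every closed interval of length $t\ge\xi$ contains at most $Knt$ of the $d_i$.
\end{assumption}

The bound $d_i\ge1$ is a choice of units. The last condition says that the specific variances are dispersed at scales above $\xi$.

Put $z_i=(\mu_i-\beta,f_i)\in\mathbb R^{m+1}$, $\tilde z_i=(1,z_i)\in\mathbb R^{m+2}$ and $B=\max_{i,j}\|z_i-z_j\|_2$. The \emph{exposure} of a vector $x$ with $e^\top x\ne0$ is
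\[
\bar z(x)=\frac{\sum_ix_iz_i}{\sum_ix_i}.
\]
If $Ax=b$, then $\bar z(x)=(0,F^\top x)$. We use Tukey's half-space depth \cite{tuk} with a margin $r>0$:
\[
\dep_r(z)=\min_{\|\theta\|_2=1}\#\{i:\ \theta^\top(z_i-z)\ge r\}.
\]
A point of positive depth lies in the convex hull of the $z_i$. If the origin has depth of order $n$, then many assets are available to offset any exposure. This is the sense in which factor risk is called diversifiable.

\section{Properties of the local minimizers}

Assumption \ref{A} is in force in Sections 3.1 and 3.2.

\subsection{Optimality conditions and a gap in the number of assets}

\begin{lemma}\label{l1}
Let $x$ be a local minimizer of any of the four problems, and let $g=2Ex$. There is an affine function $\ell$ on $\mathbb R^{m+1}$ such that the following hold.

(1) If $x_i\ne0$, then
\begin{equation}\label{kkt}
\sgn(x_i)\big(\ell(z_i)-g_i\big)=2d_i|x_i|+\frac{\lambda a}{(1+a|x_i|)^2}>\lambda a+2(d_i-\tau)|x_i|.
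\end{equation}

(2) If $x_i=0$, then $\ell(z_i)-g_i\le\lambda a$. If short-selling is allowed, then also $\ell(z_i)-g_i\ge-\lambda a$.

(3) All but at most $m+2$ indices $i\in\supp(x)$ satisfy $\tau\le(d_i+\xi)(1+a|x_i|)^3$.
\end{lemma}

\begin{proof}
On the affine space $\{y:\sum_iy_i\tilde z_i=\sum_ix_i\tilde z_i\}$, both $Ay$ and $F^\top y$ are constant. So $x$ locally minimizes $y^\top(D+E)y+\lambda P_a(y)$ on this space, intersected with $y\ge0$ in the long-only problems. This function is the sum of a $C^1$ function and $\lambda a\|y\|_1$, and the constraints are polyhedral. The multiplier rule therefore gives (2) and the equality in \eqref{kkt}. The inequality follows from $(1+v)^{-2}>1-2v$ for $v>0$.

Suppose that $m+3$ indices in the support violate (3). They carry a vector $h\ne0$ with $\sum_ih_i\tilde z_i=0$. Half the second derivative of the objective along $h$ is at most
\[
\sum_i\Big(d_i+\xi-\frac{\tau}{(1+a|x_i|)^3}\Big)h_i^2<0,
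\]
which contradicts local minimality.
\end{proof}

When $E=0$, a held asset with $d_i\ge\tau$ lies in a half-space all of whose assets are held, as in the convex case. The next lemma shows that few other assets are held.

\begin{lemma}\label{l2}
Let $x\neq0$ be as in Lemma \ref{l1}, and let $X=\{i\in\supp(x):d_i\le\tau+\xi\}$. Then
\begin{equation}\label{count}
|X|\le m+2+2Kn\xi+15K\bar d\sqrt{an\|x\|_1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $t=\sqrt{a\|x\|_1/n}$, so that $nt=\sqrt{an\|x\|_1}$. The claim is trivial if $t>1$, so let $t\le1$. At most $a\|x\|_1/t=nt$ indices have $a|x_i|>t$. Remove these and the exceptions in Lemma \ref{l1}(3). Every remaining $i\in X$ satisfies
\[
\tau\le(d_i+\xi)(1+7t)\le d_i+\xi+14\bar dt.
\]
Hence $d_i\in[\tau-\xi-14\bar dt,\ \tau+\xi]$, and there are at most $Kn(2\xi+14\bar dt)$ such indices.
\end{proof}

\begin{corollary}\label{c1}
Suppose that $E=0$ and that every value taken by the $z_i$ is taken at least $\omega n$ times. Then a local minimizer of any of the four problems holds either at least $\omega n$ assets, or at most the number on the right of \eqref{count}.
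\end{corollary}

\begin{proof}
If some $i\in\supp(x)$ is not in $X$, then $\sgn(x_i)\ell(z_i)>\lambda a$ by \eqref{kkt}. By Lemma \ref{l1}(2), every $j$ with $z_j=z_i$ is then held.
\end{proof}

For example, take uncorrelated assets with common mean $\beta$ and variances $1+i/n$. For every $\lambda$, a local minimizer of $(FP^\ge_{1,\lambda})$ holds either all $n$ assets or $O(\sqrt n)$ of them.

\subsection{Sparse local minimizers are concentrated for every $\lambda$}

For general $z_i$, a half-space may contain any number of assets, and the preceding argument does not apply. However, the assets in small half-spaces cannot carry all the capital unless the exposure is extreme.

\begin{lemma}\label{l3}
Let $\ell$ be affine and $c\ge0$. Let $S^+=\{i:\ell(z_i)>c\}$, and let $S^-$ be either $\{i:\ell(z_i)<-c\}$ or empty. For $x\in\mathbb R^n$ with $e^\top x\ne0$, put
\[
U=\{i\notin S^+:x_i>0\}\cup\{i\notin S^-:x_i<0\}.
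\]
If $|S^+\cup S^-|<\dep_r(\bar z(x))$, then $\|x\|_1\le(1+B/r)\|x_U\|_1$.
\end{lemma}

\begin{proof}
If $\ell$ is constant, then $S^+$ and $S^-$ are empty, since they have fewer than $n$ elements. In that case $U=\supp(x)$.

Otherwise put $\theta=\nabla\ell/\|\nabla\ell\|_2$ and $v_i=\theta^\top(z_i-\bar z(x))$. The depth is positive, so $|v_i|\le B$. If some $i\in S^+$ had $v_i\le r$, then $S^+$ would contain every $j$ with $v_j\ge r$, against the hypothesis. Thus $v_i>r$ on $S^+$, and likewise $v_i<-r$ on $S^-$. It follows that
\[
0=\sum_ix_iv_i\ge r\big(\|x\|_1-\|x_U\|_1\big)-B\|x_U\|_1.\qedhere
\]
\end{proof}

In all applications we take $S^-=\emptyset$ for the long-only problems, and the other choice when short-selling is allowed.

\begin{theorem}\label{th1}
Let $a,\lambda,\eta,r>0$ and $0<\zeta<1$. Let $x$ be a local minimizer of any of the four problems, with $e^\top x\ne0$. If $\|x\|_0\le\dep_r(\bar z(x))-\zeta n$, then
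\[
\frac{\|x\|_1^2}{\|x\|_2^2}\le C\Big(m+2+n\xi+\sqrt{an\|x\|_1}\Big),\qquad
C=\frac{30K\bar d}{\zeta}\Big(1+\frac Br\Big)^2 .
\]
\end{theorem}

\begin{proof}
Take $\ell$ and $g$ from Lemma \ref{l1}. Put $\delta=\|g\|_2/\sqrt{\zeta n}$, and form $S^\pm$ and $U$ with $c=\lambda a+\delta$. By Lemma \ref{l1}(2), an index $i\in S^+\cup S^-$ with $x_i=0$ has $|g_i|>\delta$. Fewer than $\zeta n$ indices have this property. So $|S^+\cup S^-|<\|x\|_0+\zeta n$, and Lemma \ref{l3} applies.

It remains to bound $\|x_U\|_1$. For $i\in U\setminus X$, we have $d_i>\tau+\xi$, and \eqref{kkt} gives
\[
|x_i|\le\frac{\delta+|g_i|}{2(d_i-\tau)}.
\]
Cutting $(\tau+\xi,\infty)$ into intervals of length $\xi$, we find
\[
\sum_{d_i>\tau+\xi}\frac1{(d_i-\tau)^2}\le\sum_{j\ge1}\frac{Kn\xi}{(j\xi)^2}\le\frac{2Kn}{\xi}.
\]
The Cauchy--Schwarz inequality and $\|g\|_2\le2\xi\|x\|_2$ now give
\[
\|x_U\|_1\le\Big(\sqrt{|X|}+(1+\zeta^{-1/2})\sqrt{2Kn\xi}\Big)\|x\|_2 .
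\]
Hence $\|x_U\|_1^2\le(2|X|+16Kn\xi/\zeta)\|x\|_2^2$. Lemmas \ref{l2} and \ref{l3} yield the claim.
\end{proof}

The left side in Theorem \ref{th1} is the usual effective number of assets. The constant $C$ depends on none of $a$, $\lambda$ and $\eta$.

\begin{corollary}\label{c2}
Suppose that $\dep_{2r}(0)\ge\omega n$. Every local minimizer of $(FP_{a,\lambda})$ or $(FP^\ge_{a,\lambda})$ with $\|x\|_0\le(\omega-\zeta)n$ satisfies
\[
x^\top Qx\ge\min\Big\{r^2,\ \frac1{2C\,(m+2+n\xi+\sqrt{an})}\Big\}.
\]
\end{corollary}

\begin{proof}
We have $x^\top Qx\ge\frac12\|x\|_2^2+\|\bar z(x)\|_2^2$, so we may assume $\|\bar z(x)\|_2\le r$. Then $\dep_r(\bar z(x))\ge\dep_{2r}(0)\ge\omega n$. Apply Theorem \ref{th1} and use $\|x\|_1\ge1$.
\end{proof}

\begin{remark}
The term $n\xi$ is necessary. Take $m=0$, $d_i=1+i/n$, $\mu_i=\beta+(-1)^i$, and let $k=n\xi\le n/4$ be even. Let $E$ be the diagonal matrix that lowers the first $k$ variances to $1$, and let $\tau=(1+a/k)^2$. On the simplex the objective is at least $\min_{t\ge0}\{t+\lambda a/(1+at)\}$, and this minimum is attained at $t=1/k$. So equal weights on the first $k$ assets solve $(FP^\ge_{a,\lambda})$, with variance $1/(n\xi)$. Theorem \ref{th2} will show that the term $\sqrt{an}$ is necessary as well.
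\end{remark}

\subsection{Random markets and sample data}

\begin{assumption}\label{B}
The number $m\ge0$ is fixed, and the triples $(d_i,\mu_i,f_i)$, $i\ge1$, are independent with a common law. The variable $d_i\in[1,\bar d]$ is independent of $(\mu_i,f_i)$, has a bounded density, and satisfies $\Pr(d_i\le1+t)/t\to p>0$ as $t\downarrow0$. The vector $(\mu_i,f_i)$ is bounded and has a nonsingular covariance matrix $\Sigma$, and $\mathbb Ef_i=0$. Finally, $Q=D+FF^\top$ and $\beta=\frac1n\sum_i\mu_i$.
\end{assumption}

This $\beta$ is the return of the equally weighted portfolio, as in the experiments of \cite{cui}. A further market factor with the same loading for all assets adds a constant to every feasible variance. It may be included if variances are measured in excess of that constant.

We shall use the following balancing step. Let $c_i\ge0$ be weights such that
\[
\Gamma=\sum_ic_i\tilde z_i\tilde z_i^\top\longrightarrow\Gamma_0=\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix},
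\]
and define
\begin{equation}\label{bal}
x_i=c_i\,\tilde z_i^\top\Gamma^{-1}(1,0,\dots,0)^\top.
\end{equation}
Then $\sum_ix_i\tilde z_i=(1,0,\dots,0)^\top$, so $Ax=b$ and $F^\top x=0$. Moreover, $x_i=(1+o(1))c_i$ uniformly in $i$. In particular $x\ge0$ for large $n$.

\begin{lemma}\label{l4}
Let Assumption \ref{B} hold.

(1) There are constants $K,r,\omega>0$ such that, with probability tending to one, Assumption \ref{A} holds with $E=0$ and $\xi=(\log n)/n$, and $\dep_{3r}(0)\ge\omega n$.

(2) If $k\to\infty$ and $k=o(n)$, then $kV_k\to1$ in probability.
\end{lemma}

\begin{proof}
(1) Cut the line into cells of length $\xi$. Chernoff's bound and a union bound show that every cell contains $O(n\xi)$ of the $d_i$. An interval of length $t\ge\xi$ meets at most $3t/\xi$ cells, which gives $K$.

Next, $\|z_i\|_2\le B_0$ for a constant $B_0$, and $\frac1n\sum z_i\to0$ and $\frac1n\sum z_iz_i^\top\to\Sigma$ in probability. Fix $\sigma^2>0$ below the least eigenvalue of $\Sigma$. With probability tending to one, all unit vectors $\theta$ satisfy $\frac1n\sum|\theta^\top z_i|\ge\sigma^2/B_0$, and hence
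\[
\frac{\sigma^2}{3B_0}\le\frac1n\sum_i(\theta^\top z_i)_+\le3r+\frac{B_0}{n}\,\#\{i:\theta^\top z_i\ge3r\}.
\]
Take $r=\sigma^2/(18B_0)$ and $\omega=\sigma^2/(6B_0^2)$.

(2) A feasible $x$ with $\|x\|_0\le k$ has $x^\top Qx\ge\|x\|_2^2\ge1/k$. Conversely, put $c_i=1/k$ on the $k$ assets of least $d_i$, and $c_i=0$ elsewhere. These $d_i$ tend to $1$ in probability, and $\Gamma\to\Gamma_0$ by independence and the law of large numbers. So \eqref{bal} has variance $(1+o(1))/k$.
\end{proof}

\begin{corollary}\label{c3}
Under Assumption \ref{B} there is $c>0$ such that the following holds with probability tending to one. For all $a,\lambda>0$, every local minimizer of $(FP_{a,\lambda})$ or $(FP^\ge_{a,\lambda})$ with $\|x\|_0\le cn$ satisfies
\[
x^\top Qx\ge\frac{c}{\sqrt{an}+\log n}.
\]
Suppose instead that the problems, including $\beta$, are formed from the sample moments of $T$ independent $N(\mu,Q)$ returns, where $T/n\to\infty$. Then the same bound holds for the true variance $x^\top Qx$, with $n\sqrt{n/T}$ added to the denominator.
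\end{corollary}

\begin{proof}
The first claim follows from Lemma \ref{l4} and Corollary \ref{c2} with $\zeta=\omega/2$.

For the second, write $R=e_T\mu^\top+G_1F^\top+G_2D^{1/2}$ with independent standard Gaussian matrices $G_1,G_2$. Put
\[
\Pi=I-e_Te_T^\top/T,\qquad O=\Pi G_1(G_1^\top\Pi G_1)^{-1/2},\qquad \Pi'=\Pi-OO^\top.
\]
The projection $\Pi'$ has rank $T-m-1$ and annihilates $e_T$ and $G_1$. Thus the sample covariance matrix is $\hat Q=R^\top\Pi R/T=D+\hat F\hat F^\top+E$, where
\[
\hat F^\top=\Big(\frac{G_1^\top\Pi G_1}{T}\Big)^{1/2}F^\top+\frac{O^\top G_2D^{1/2}}{\sqrt T},\qquad
E=D^{1/2}\Big(\frac{G_2^\top\Pi'G_2}{T}-I\Big)D^{1/2}.
\]
For $N\ge n$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{ds}. So with probability tending to one, $\|E\|_2\le C'\sqrt{n/T}$ for a constant $C'$, and $\hat Q\preceq2Q$.

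Gaussian tail bounds show that the sample vectors $\hat z_i$ satisfy $\max_i\|\hat z_i-z_i\|_2\to0$ in probability. Hence $\dep_{2r}(0)\ge\omega n$ holds for the $\hat z_i$. Apply Corollary \ref{c2} to $\hat Q$ with $\xi=(\log n)/n+C'\sqrt{n/T}$, and use $\hat Q\preceq2Q$.
\end{proof}

\section{The frontier of the problems $(FP_{a,\lambda})$ and $(FP^\ge_{a,\lambda})$}

In this section Assumption \ref{B} holds, and $a=a_n$ satisfies $an\to\infty$ and $a/n\to0$. This includes every fixed $a$. We introduce the scaled variables
\[
M=\sqrt{pan},\qquad \eps=\frac aM,\qquad d_i=1+\eps u_i,\qquad \tau=1+\eps s_n,\qquad y=Mx.
\]
Then $M\to\infty$, $\eps\to0$ and $pn\eps=M$.

\subsection{The limiting weight profile}

For $0\le t<1$, let $H(t)=3(1-t^2)+2t^2\log t$, with $H(0)=3$. Since $H'(t)=-4t(1-\log t)<0$ on $(0,1)$ and $H(1-)=0$, the function $H$ is positive. Define
\begin{equation}\label{par}
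s(t)=\frac{3+t^2}{\sqrt{H(t)}},\quad
q(t)=\frac{2t}{\sqrt{H(t)}},\quad
\kappa(t)=\frac{(1-t)(3-t)}{\sqrt{H(t)}},\quad
w(t)=\frac{4(1-t^2)}{H(t)^{3/2}}.
\end{equation}
The function $s(t)$ increases from $\sqrt3$ to $\infty$, and $q(t)$ increases from $0$ to $\infty$.

To each $s\ge0$ we attach a number $q$: it is $0$ if $s<\sqrt3$, and $q(t)$ if $s=s(t)$. Put $\kappa=s-2q$, in agreement with \eqref{par}. For $u,y\ge0$, let
\[
\psi(u,y)=(u-s)y^2+y^3+q^2y,\qquad
\phi(u)=\begin{cases}\frac13\Big(s-u+\sqrt{(s-u)^2-3q^2}\Big),&u<\kappa,\\[2pt] 0,&u\ge\kappa.\end{cases}
\]
The function $\psi$ will be the limiting cost of one position, with $q^2$ the multiplier of the budget constraint.

\begin{lemma}\label{l5}
(1) The value $\phi(u)$ minimizes $\psi(u,\cdot)$ on $[0,\infty)$, uniquely if $u\ne\kappa$. For $u<\kappa$ we have $q\le\phi(u)\le s$ and $\partial_y\psi(u,\phi(u))=0$.

(2) If $s<\sqrt3$, then $\int\phi=s^2/3<1$. If $s=s(t)$, then $\int\phi=1$ and $\int\phi^2=w(t)$.

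(3) On $[0,1)$, $\kappa(t)$ decreases strictly from $\sqrt3$ to $0$, and $w(t)$ increases strictly from $4/(3\sqrt3)$ to $\infty$. Moreover, $1<\kappa(t)w(t)\le1/t$ for $0<t<1$.
\end{lemma}

\begin{proof}
(1) We have $\psi(u,y)=y\,[(y-q)^2+(u-\kappa)y]$. For $u\ge\kappa$ this is nonnegative, and it is positive if $u>\kappa$ and $y>0$. For $u<\kappa$ it takes negative values. Its minimizer is then the larger root of $3y^2-2(s-u)y+q^2=0$, which is $\phi(u)$. The bounds follow from $2q<s-u\le s$.

(2) If $s<\sqrt3$, then $\phi(u)=\frac23(s-u)_+$. If $s=s(t)$, then $Y:=\phi(0)=2/\sqrt{H(t)}$ and $q=tY$. The substitution $u=s-\frac12(3y+q^2/y)$ gives
\[
\int\phi^j\,du=\frac12\int_q^Yy^j\Big(3-\frac{q^2}{y^2}\Big)dy.
\]
This is $Y^2H(t)/4=1$ for $j=1$, and $Y^3(1-t^2)/2=w(t)$ for $j=2$.

(3) With $v=\kappa-u$, the identity $\int\phi=1$ reads
\[
\int_0^\kappa\frac{2q+v+\sqrt{q^2+4qv+v^2}}{3}\,dv=1.
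\]
So $\kappa$ decreases strictly as $q$ increases, and $\kappa\le1/q\to0$. Since $H(t)\le3(1-t^2)$,
\[
\frac{w'(t)}{w(t)}=-\frac{2t}{1-t^2}+\frac{6t(1-\log t)}{H(t)}\ge\frac{-2t\log t}{1-t^2}>0.
\]
The Cauchy--Schwarz inequality gives $\kappa w>1$, and hence $w\to\infty$. Finally, $\kappa w\le Y/q=1/t$.
\end{proof}

\subsection{The optimal weights converge to the profile}

For bounded, piecewise continuous, compactly supported $\chi$ on $[0,\infty)$, consider the limit
\begin{equation}\label{lln}
\frac1M\sum_i\chi(u_i)\,\tilde z_i\tilde z_i^\top\longrightarrow\Big(\int_0^\infty\chi\Big)\Gamma_0 .
\end{equation}
For $\chi=1_{[0,L]}$ it holds in probability. Indeed, if $\beta$ is replaced by its limit $\mathbb E\mu_i$, the left side has mean $(L+o(1))\Gamma_0$, and its entries have variance $O(1/M)$.

Hence every subsequence of $n$ has a further subsequence along which, almost surely, \eqref{lln} holds for all rational $L$ and $\dep_{3r}(0)\ge\omega n$ holds eventually. Squeezing between step functions then gives \eqref{lln} for all $\chi$. To prove convergence in probability, it therefore suffices to treat a deterministic sequence of markets with these two properties. We do so from now on. In particular, $\lambda$ may depend on the market in any way.

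The next proof dualizes the budget constraint. It follows the classical idea that a separable problem with few constraints has a small duality gap \cite{ae}.

\begin{lemma}\label{l6}
Suppose that $s_n\to s\in[0,\infty)$, and let $x$ be a global minimizer of $(FP_{a,\lambda})$ or $(FP^\ge_{a,\lambda})$. Put $L=2s+3$. Then
\begin{equation}\label{conv}
Mx^\top Qx\to\int\phi^2,\qquad \frac1M\sum_{u_i\le L}|y_i-\phi(u_i)|\to0 .
\end{equation}
Moreover, $\liminf\|x\|_0/M\ge\kappa$. If $s>\sqrt3$, then $\|x\|_0/M\to\kappa$.
\end{lemma}

\begin{proof}
Minimizers exist for large $n$, because $Q\succeq I$ and \eqref{bal} gives a feasible point. Write $y^-=\max\{-y,0\}$. Every feasible $x$ has $\|x\|_1=1+2\sum x_i^-$, and direct substitution gives
\[
J(x):=\frac M\eps\big(x^\top Qx+\lambda P_a(x)-\lambda a\big)+q^2
=\frac1M\sum_i\psi_n(u_i,y_i)+\frac M\eps\|F^\top x\|_2^2,
\]
where
\[
\psi_n(u,y)=\Big[u-s_n+\frac{\tau|y|}{1+\eps|y|}\Big]y^2+q^2|y|+2\Big(\frac{\tau}{\eps^2}-q^2\Big)y^-.
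\]
On bounded sets with $y\ge0$ we have $\psi_n\to\psi$ uniformly, and the same holds for the $y$-derivatives at $y>0$. The function $\psi_*(u)=\min_{y\ge0}\psi(u,y)$ is continuous and vanishes for $u\ge\kappa$.

\emph{Step 1: upper bound.} If $\chi\ge0$ and $\int\chi=1$, then \eqref{bal} with $c_i=\chi(u_i)/M$ gives feasible points at which $J\to\int\psi(u,\chi(u))\,du$. For $s\ge\sqrt3$, take $\chi=\phi$. For $s<\sqrt3$, where $q=0$, take
\[
\chi(u)=\phi(u)+\frac{1-s^2/3}{u\log N}\,1_{[N,N^2]}(u),\qquad N>3.
\]
The added part costs at most $\int_N^{N^2}2u\chi^2\,du\le2/\log N$, and $N$ is arbitrary. In both cases the minimizer satisfies
\begin{equation}\label{up}
\limsup J(x)\le\int\psi_* .
\end{equation}

\emph{Step 2: lower bound.} For large $n$ and $u\ge0$,
\[
\psi_n(u,y)\ge\tfrac12(1+u)y^2+q^2|y|\qquad\text{whenever }(u,y)\notin[0,L]^2.
\]
Indeed, the bracket in $\psi_n$ is at least $(1+u)/2$ if $u>L$ or $|y|>L$. In the remaining case $u\le L$ and $-L\le y<0$. Then $y^2\le Ly^-$, while the coefficient of $y^-$ tends to infinity.

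Let $I=\{i:(u_i,y_i)\in[0,L]^2\}$. Put $\hat y_i=y_i$ on $I$, and $\hat y_i=0$ elsewhere. By \eqref{lln}, only $O(M)$ indices have $u_i\le L$, and $\frac1M\sum\psi_*(u_i)\to\int\psi_*$. So \eqref{up} implies
\begin{equation}\label{gap}
\frac1M\sum_{u_i\le L}\big(\psi(u_i,\hat y_i)-\psi_*(u_i)\big)
+\frac1M\sum_{i\notin I}\Big(\frac{1+u_i}2y_i^2+q^2|y_i|\Big)
+\frac M\eps\|F^\top x\|_2^2\to0,
\end{equation}
where every term is nonnegative.

For $\delta>0$, the function $\psi-\psi_*$ is bounded away from zero on the compact set
\[
\{(u,y)\in[0,L]^2:\ |u-\kappa|\ge\delta,\ |y-\phi(u)|\ge\delta\}.
\]
Thus only $o(M)$ of the pairs $(u_i,\hat y_i)$ lie in it. At most $(2\delta+o(1))M$ indices have $|u_i-\kappa|<\delta$. Letting $\delta\to0$, we obtain $\frac1M\sum_i|\hat y_i-\phi(u_i)|\to0$.

Together with \eqref{gap} and the Cauchy--Schwarz inequality, this gives the second limit in \eqref{conv}. The first follows from \eqref{gap}, \eqref{lln} and
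\[
Mx^\top Qx=\frac1M\sum_i(1+\eps u_i)y_i^2+M\|F^\top x\|_2^2.
\]
Since $\phi$ is continuous and positive on $[0,\kappa)$, we also get $\liminf\|x\|_0/M\ge\kappa$.

\emph{Step 3: there are no small positions if $s>\sqrt3$.} Now $q>0$, so \eqref{gap} gives
\begin{equation}\label{all}
\frac1M\sum_{i=1}^n|y_i-\phi(u_i)|\to0.
\end{equation}
Take $\ell$ from Lemma \ref{l1}, where $g=0$, and define the affine function $\gamma=\frac M\eps(\lambda a-\ell)$. For $y_i>0$, relation \eqref{kkt} becomes
\begin{equation}\label{gam}
\gamma(z_i)=q^2-\partial_y\psi_n(u_i,y_i)<2(s_n-u_i)y_i\le2s_ny_i.
\end{equation}

Choose $\delta_n\to0$ so slowly that the set $I'=\{i:u_i<\kappa,\ |y_i-\phi(u_i)|\le\delta_n\}$ misses only $o(M)$ of the indices with $u_i<\kappa$. By Lemma \ref{l5}(1) and \eqref{gam}, $\gamma(z_i)\to q^2$ uniformly on $I'$. By \eqref{lln}, $\frac1M\sum_{i\in I'}\tilde z_i\tilde z_i^\top\to\kappa\Gamma_0$, which is positive definite. Hence the coefficients of $\gamma-q^2$ tend to zero. As the $z_i$ are bounded, $\gamma(z_i)\to q^2$ uniformly over all $n$ assets.

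A short position would force $\ell(z_i)<0$, that is, $\gamma(z_i)>\tau/\eps^2$. So there is none for large $n$, and \eqref{gam} shows that every nonzero $y_i$ is at least $q^2/(3s)$. Every nonzero $\phi(u_i)$ is at least $q$. By \eqref{all}, the sets $\supp(x)$ and $\{i:u_i<\kappa\}$ therefore differ in $o(M)$ indices.
\end{proof}

\subsection{Assets beyond $\sqrt{3pan}$ do not reduce the risk}

For $\nu\in(0,\infty]$, let $t_\nu\in[0,1)$ be the solution of $\kappa(t_\nu)=\min\{\nu,\sqrt3\}$. For finite $\nu$, put $\Phi(\nu)=\nu\,w(t_\nu)$.

\begin{theorem}\label{th2}
Let Assumption \ref{B} hold, with $an\to\infty$ and $a/n\to0$. Suppose that $k=o(n)$ and $k/\sqrt{pan}\to\nu\in(0,\infty]$. Then, for both $(FP_{a,\lambda})$ and $(FP^\ge_{a,\lambda})$,
\[
\sqrt{pan}\;W_k\to w(t_\nu)\qquad\text{in probability}.
\]
Consequently $W_k/V_k\to\Phi(\nu)$ in probability when $\nu<\infty$. The function $\Phi$ satisfies $\Phi>1$, $\Phi(0+)=1$ and $\Phi(\sqrt3)=4/3$. For $\sqrt3\le\nu\le\infty$,
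\[
\frac{W_k}{V_k}=\big(1+o_P(1)\big)\,\frac43\cdot\frac{k}{\sqrt{3pan}} .
\]
\end{theorem}

\begin{proof}
Fix $t>t_\nu$ and take $\lambda=(1+\eps s(t))/a^2$. By Lemmas \ref{l5} and \ref{l6}, the minimizers satisfy $\|x\|_0/M\to\kappa(t)<\nu$ and $Mx^\top Qx\to w(t)$. Letting $t\downarrow t_\nu$ gives $\limsup MW_k\le w(t_\nu)$.

Suppose that the matching lower bound fails. Along a subsequence there are then parameters $\lambda$ and global minimizers $x$ with
\[
\|x\|_0\le k,\qquad Mx^\top Qx\to w_0<w(t_\nu),\qquad s_n\to s\in[-\infty,\infty].
\]

\emph{Case 1: $s=\infty$.} Let $x$ and $x'$ be global minimizers for $\lambda>\lambda'$. Divide the two optimality inequalities by $\lambda$ and $\lambda'$, respectively, and add them. This gives $x^\top Qx\ge x'^\top Qx'$. Taking $\lambda'=(1+\eps s(t_\nu))/a^2$ and using Lemma \ref{l6}, we get $w_0\ge w(t_\nu)$, a contradiction.

\emph{Case 2: $s=s(t)$ for some $t\in[0,1)$.} Lemma \ref{l6} gives $w_0=w(t)$, so $t<t_\nu$. In particular $t_\nu>0$ and $\kappa(t_\nu)=\nu$. Then $\liminf\|x\|_0/M\ge\kappa(t)>\nu$, which contradicts $\|x\|_0\le k$.

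\emph{Case 3: $s<\sqrt3$.} Let $x'$ be obtained from $x$ by setting to zero the entries with $d_i<\tau$, that is, with $u_i<s_n$. If $s<0$, then $x'=x$ for large $n$. If $0\le s<\sqrt3$, then \eqref{conv} and \eqref{lln} give
\[
\sum_{u_i<s_n}x_i\tilde z_i\to(s^2/3,0,\dots,0)^\top .
\]
Also $\|\bar z(x)\|_2^2\le x^\top Qx\to0$. In both situations $e^\top x'$ has a positive limit and $\bar z(x')\to0$. Hence $\dep_r(\bar z(x'))\ge\omega n>k$ for large $n$.

Apply Lemma \ref{l3} to $x'$, with $c=\lambda a$ and the function $\ell$ that Lemma \ref{l1} provides for $x$. By Lemma \ref{l1}(2), $S^+\cup S^-\subseteq\supp(x)$, so the hypothesis holds. Every index in $\supp(x')$ has $d_i\ge\tau$, so $U=\emptyset$ by \eqref{kkt}. The lemma gives $x'=0$, a contradiction.

Thus $MW_k\to w(t_\nu)$. The other statements follow from Lemmas \ref{l4}(2) and \ref{l5}(3).
\end{proof}

\section{Numerical values and the choice of $a$}

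Let $k\to\infty$ with $k=o(n)$, and fix $\nu>0$. The choice
\[
a=\frac{k^2}{\nu^2pn}
\]
satisfies the hypotheses of Theorem \ref{th2} and gives the limiting variance ratio $\Phi(\nu)$. If $\nu<\sqrt3$, Lemma \ref{l6} also identifies the regularization parameter: $\lambda=a^{-2}\big(1+\nu a\,s(t_\nu)/k\big)$ yields $(1+o(1))k$ assets and attains this ratio. Table \ref{tab} lists values computed from \eqref{par}. They are limits, not simulation results.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|c|}\hline
$t_\nu$&0.8&0.6&0.4&0.2&0&0&0\\\hline
$\nu$&0.494&0.771&1.045&1.350&1.732&3&10\\\hline
$apn/k^2$&4.10&1.68&0.915&0.548&0.333&0.111&0.010\\\hline
$\Phi(\nu)$&1.004&1.020&1.057&1.136&1.333&2.309&7.698\\\hline
\end{tabular}
\caption{Limiting variance of the best fraction portfolio with at most $k$ assets, relative to $V_k$.}\label{tab}
\end{table}

The value $a=k^2/(pn)$ loses about five percent, whereas for $a=o(k^2/n)$ the ratio in Theorem \ref{th2} diverges. At the critical order, a long-only portfolio has $P_a(x)\le a=o(k)$. So the model becomes nearly efficient long before its penalty approximates the number of assets.

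\section{Conclusions}

In the factor markets considered here, the shape parameter limits how far a sparse fraction portfolio can be diversified, and no choice of $\lambda$ or of local minimizer removes that limit. For $a=1$, the risk stalls at order $n^{-1/2}$ until a fixed share of the market is held, although the best $k$ assets have risk of order $1/k$. For global minimizers, the stall begins at $\sqrt{3pan}$ assets, where the variance is $4/3$ times the optimum. Taking $a$ to be a large multiple of $k^2/n$ makes the limiting loss as small as desired.

The results have three restrictions. The variance bounds require diversifiable factor risk, and otherwise only Theorem \ref{th1} and Corollary \ref{c1} apply. The bound for sample data requires $T/n\to\infty$. The exact frontier is proved for the centered market of Assumption \ref{B} and for $\nu>0$. Short samples, other target returns in Theorem \ref{th2}, and penalties with infinite slope at the origin remain to be studied.

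\end{document}
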